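# Joining k Datasets under Tree and Tour Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ datasets of $n$ records each, located in one metric space. They are to be joined into $n$ groups with one record from every dataset, and each group pays for the shortest tree, or tour, through its members. How close to the cheapest join can an efficient algorithm get?

To our knowledge, the best ratio in terms of $k$ has been about $k/2$ since 1994, and no lower bound that grows with $k$ was known. We give a polynomial-time algorithm with ratio $O(\sqrt k\log(k\Delta))$, where $\Delta$ is the largest distance divided by the smallest nonzero distance. We also show that ratio $\sqrt k/16$ for trees is Unique-Games-hard under randomized reductions, already for $\Delta=O(k^4)$. So no ratio independent of $k$ is possible, and for $\Delta$ polynomial in $k$ the correct exponent of $k$ is $1/2$. The same bounds hold unconditionally for the gap between joins and multi-marginal couplings.

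## 1 Introduction

Information about one population is often spread over several sources that share no identifiers. For example, $k$ sensors may each report the positions of the same $n$ objects. To combine the reports, one forms groups with one report per sensor, so that the members of each group lie close together. How well can this be done when there are many sources?

For two sources this is bipartite matching. For three it is NP-hard (Crama and Spieksma, 1992). Bandelt, Crama and Spieksma (1994) studied general $k$, under the name *multi-dimensional assignment with decomposable costs*. They considered four costs for a group: the sum of its pairwise distances, its shortest spanning star, its shortest spanning tree, and its shortest tour. Their multiple-hub heuristic matches every dataset to one hub dataset and keeps the best hub. Its ratio is below 2 for sums and stars, but about $k/2$ for trees and tours. This leaves open whether the ratio for trees and tours must grow with $k$, and if so, how fast.

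We approach this question with an idea from the work of Awasthi, Jung and Morgenstern (2022) on distributionally robust learning from two datasets. It is to work with a single coupling of all the distributions involved, because gluing pairwise couplings can match them poorly. They also control the dual of that coupling problem by moving a free point to a nearby anchor, at the price of an additive error. Here the algorithm rounds a single coupling, and one step of the lower bound (Lemma 4.2) resembles their use of anchors.

Our results are the following.

1. **A coupling of cost $O(\sqrt k)$ (Section 3.1).** In every metric, a random walk through mixtures of the datasets samples a $k$-way coupling whose cost is within $2\sqrt k$ of optimal.
2. **Approximation algorithm (Theorem 3.5).** This coupling can be rounded to a join with ratio $O(\sqrt k\log(k\Delta))$, in time polynomial in both $n$ and $k$.
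3. **Lower bound (Theorem 4.6).** Under the Unique Games Conjecture, ratio $\sqrt k/16$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $\Delta=O(k^4)$. The coupling relaxation has at least this integrality gap, with no assumption.

The two bounds differ by a factor $O(\log k)$ when $\Delta$ is polynomial in $k$. We do not remove the dependence on $\Delta$ from the algorithm; see Appendix A.

### 1.1 Related Work

**Multi-dimensional assignment:** Crama and Spieksma (1992) give ratio $4/3$ for $k=3$. Queyranne and Spieksma (1997) extend the hub heuristics to transportation problems. The hardness results we know concern three datasets. They include NP-hardness in every normed plane (Ćustić et al., 2015) and hardness of approximation within $96/95$ for a related median cost (Böhm et al., 2020). Friesecke (2018) gives a small example in which an optimal three-way coupling is not a join.

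**Distributionally robust optimization:** Rychener et al. (2024) treat the intersection of many Wasserstein balls, where Awasthi et al. (2022) treat two. These papers optimize over distributions, so integrality plays no role in them.

**Algorithmic tools:** Our walk is modeled on the random-order definition of the Shapley value (Shapley, 1953). The rounding uses the constrained forests of Goemans and Williamson (1995) and the clustering of Bateni, Hajiaghayi and Marx (2011). Counting violations of Hall's condition in a sampled graph also appears in Goel, Kapralov and Khanna (2010).

**Lipschitz extension and hardness:** Our gadget adapts the non-extendable map of Johnson and Lindenstrauss (1984), which lives on a Euclidean subspace of $\ell_1$. Makarychev and Makarychev (2010) relate such maps to vertex sparsifiers. Lemma 4.2 is a coarse analogue of the extension theorem for trees of Matoušek (1990). Random sparsification of constraint problems goes back to Trevisan (2001). From Lee and Manurangsi (2023) we take the use of soundness that is polynomially small in the alphabet size.

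## 2 Preliminaries

### 2.1 Notations

Let $(Z,d)$ be a finite metric space. Write $d_{\min}$ and $d_{\max}$ for its smallest nonzero distance and its largest distance, and $\Delta=d_{\max}/d_{\min}$ for its *spread*.

For a multiset $P$ of points, $\mathrm{tree}(P)$ is the length of a minimum spanning tree of $P$. Doubling the tree and shortcutting gives a tour of any subset of $P$ of length at most $2\,\mathrm{tree}(P)$. In particular, $\mathrm{tree}(P')\le 2\,\mathrm{tree}(P)$ for $P'\subseteq P$.

For a signed measure $\nu$ on $Z$ of total mass zero, $\|\nu\|_d$ is the least cost of transporting its positive part to its negative part. This is a norm. We write $\delta_z$ for the unit mass at $z$.

### 2.2 Joins and Couplings

We are given $k\ge3$ datasets $S_1,\dots,S_k$ of $n$ records each. Every record has a location in $Z$, and records may share a location. Let $\mu_i(z)$ be the number of records of $S_i$ at $z$.

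A *tuple* has one record from each dataset. A *join* is a partition of all records into $n$ tuples, and its cost is $\sum_T\mathrm{tree}(T)$. We write $\mathrm{OPT}$ for the least cost of a join.

A *coupling* may use tuples fractionally. The least cost of a coupling is

$$p^*=\min\Big\{\sum_T\pi_T\,\mathrm{tree}(T)\;:\;\pi\ge0,\ \sum_{T\ni x}\pi_T=1\text{ for every record }x\Big\}\le\mathrm{OPT}.$$

The shortest Hamiltonian path and the shortest tour of $T$ both have length between $\mathrm{tree}(T)$ and $2\,\mathrm{tree}(T)$. All our bounds therefore carry over to those costs with a loss of a factor of at most 2.

### 2.3 Results We Use

**Theorem 2.1** (Goemans and Williamson, 1995). *Let $\chi:2^Z\to\{0,1\}$ be computable in polynomial time. Suppose that $\chi(Z)=0$, that $\chi(U)=\chi(Z\setminus U)$, and that $\chi(U\cup U')\le\max\{\chi(U),\chi(U')\}$ for disjoint $U,U'$. Then one can find in polynomial time a forest on $Z$ with $\chi=0$ on every component. Its length is at most $2\sum_e d_ey_e$ for all edge weights $y\ge0$ that put weight at least $\chi(U)$ across every cut $U$.*

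**Theorem 2.2** (Bateni, Hajiaghayi and Marx, 2011). *Given a graph with edge lengths and vertex budgets $\phi_v\ge0$, one can find in polynomial time a forest $F$ of length at most $2\sum_v\phi_v$ with the following property. Every connected subgraph of length $\ell$ has a set of vertices of total budget at most $\ell$ such that all its other vertices lie in one component of $F$.*

A *unique game* is a list of constraints $(u,v,\sigma)$. Here $u$ is a left variable, $v$ is a right variable, and $\sigma$ is a permutation of $[q]$. A labeling $\lambda$ satisfies the constraint if $\lambda(v)=\sigma(\lambda(u))$. The *value* of the game is the largest fraction of constraints that one labeling satisfies.

**Theorem 2.3** (Khot, Kindler, Mossel and O'Donnell, 2007). *Assume the Unique Games Conjecture. For every $\xi>0$ there is $c>0$ such that, for all large $q$, it is NP-hard to distinguish value at least $1-\xi$ from value at most $q^{-c}$.*

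Their statement has soundness $q^{-\xi/(2-\xi)}$ for weighted games. Passing to the bipartite double cover and rounding the weights gives the form above. The conjecture is due to Khot (2002), and a recent preprint presents a proof of it (OpenAI, 2026). We keep it as an explicit hypothesis.

## 3 Tractable Approximation

The algorithm has three parts. Section 3.1 builds a cheap coupling that can be sampled. Section 3.2 splits the instance into clusters, each of which has a cheap tour. Section 3.3 rounds the coupling in each cluster, using the tour to correct the sampling error. Proofs not given here are in Appendix B.

### 3.1 Formulation through Coupling

Two individual datasets can be at transport distance $p^*$. This is why $k-1$ pairwise matchings can cost $\Theta(k)\,p^*$. Averages over random groups of datasets are much closer to each other. For $\emptyset\ne I\subsetneq[k]$, define

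$$\nu_I=\frac1{|I|}\sum_{i\in I}\mu_i-\frac1{k-|I|}\sum_{i\notin I}\mu_i,\qquad \Phi=\sum_{s=1}^{k-1}\mathop{\mathbb E}_{|I|=s}\|\nu_I\|_d,$$

where each expectation is over a uniformly random set $I$ of size $s$.

**Lemma 3.1.** $\Phi\le2\sqrt k\,p^*$.

For each $I$, fix an optimal transport plan $\gamma_I$ from the uniform distribution on $\bigcup_{i\in I}S_i$ to the uniform distribution on $\bigcup_{i\notin I}S_i$. The *mixture walk* proceeds as follows.

1. Draw $x_1$ uniformly from all $kn$ records. Let $I_1$ consist of the index of its dataset.
2. For $s=1,\dots,k-1$, draw $x_{s+1}$ from $\gamma_{I_s}(\cdot\mid x_s)$. Obtain $I_{s+1}$ by adding the index of its dataset to $I_s$.

One run solves $k-1$ transport problems, so it takes polynomial time.

**Theorem 3.2.** *The set $T=\{x_1,\dots,x_k\}$ is a tuple that contains each record with probability $1/n$, and $\mathbb E\,\mathrm{tree}(T)\le\Phi/n$. Hence $n$ times its law is a coupling of cost at most $2\sqrt k\,p^*$.*

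*Proof.* We claim that $(I_s,x_s)$ is uniform over the pairs in which $|I_s|=s$ and $x_s\in\bigcup_{i\in I_s}S_i$. This holds for $s=1$. Suppose it holds for $s$. Given $I_s$, the pair $(x_s,x_{s+1})$ then has law $\gamma_{I_s}$. So $(I_s,x_{s+1})$ is uniform over the pairs in which the record lies outside the datasets of $I_s$. Adding the record's index maps these pairs bijectively onto the pairs for $s+1$, which proves the claim.

By the claim, a fixed record equals $x_s$ with probability $\frac sk\cdot\frac1{sn}=\frac1{kn}$. Summing over $s$ gives $1/n$. Finally, $\mathbb E\,d(x_s,x_{s+1})=\mathbb E_{|I|=s}\|\nu_I\|_d/n$, and the path $x_1,\dots,x_k$ spans $T$. ∎

### 3.2 Splitting into Clusters

Call $Q\subseteq Z$ *balanced* if $\mu_1(Q)=\dots=\mu_k(Q)$. The records in a balanced set form an instance of their own. Write $\Phi(Q)$ for the value of $\Phi$ on that instance.

**Lemma 3.3.** *One can partition $Z$ in polynomial time into balanced clusters $Q$ such that $\sum_Q\mathrm{tree}(Q)\le6p^*$ and $\sum_Q\Phi(Q)\le3\Phi$.*

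### 3.3 Rounding the Coupling

Consider a cluster $Q$ with $n_Q\ge1$ records per dataset, and let $K\ge2$.

1. Order the records of $S_1$ in $Q$ cyclically as $a_1,\dots,a_{n_Q}$, along a tour of length at most $2\,\mathrm{tree}(Q)$.
2. Draw a Poisson number of independent tuples, with mean $Kn_Q$, from the mixture walk of $Q$.
3. Let the *route* $P_t$ consist of $a_t$, $a_{t+1}$, and the records of all sampled tuples that contain one of these two.
4. For each $j\ge2$, find a maximum matching of the records of $S_j$ to routes that contain them. Extend it arbitrarily to a bijection.
5. For each $t$, output $a_t$ together with the records assigned to $P_t$.

Every sample is offered to two neighboring routes. This overlap makes the fraction of unmatched records exponentially small in $K$.

**Lemma 3.4.** *The output has expected cost at most $4\,\mathrm{tree}(Q)+4K\Phi(Q)+3k\,n_Q\,e^{-K/4}d_{\max}$.*

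**Theorem 3.5.** *A randomized algorithm with expected running time polynomial in the input size returns a join of expected cost at most*
$$\big(25+96\sqrt k\,\ln(3k\Delta)\big)\,p^*.$$

*Proof.* While some location holds a record of every dataset, remove such a tuple and output it at cost zero. This changes neither the measures $\nu_I$ nor the family of balanced sets. Let $n'$ be the number of remaining records per dataset. Below, $p^*$ always refers to the original instance.

At a location $z$, the number of remaining records of $S_1$ is $\mu_1(z)-\mu_j(z)$ for some $j$. Any coupling puts at least this much weight on tuples whose first record is at $z$ and whose $j$-th record is elsewhere. Each such tuple costs at least $d_{\min}$. Hence $n'd_{\min}\le p^*$.

Now round the remaining records in each cluster of Lemma 3.3, with $K=4\ln(3k\Delta)$. By Lemmas 3.1, 3.3 and 3.4, the expected cost is at most $24p^*+24K\sqrt k\,p^*+n'd_{\min}$. ∎

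## 4 Hardness of Approximation

Fix $k$ and put $m=k-1$. Section 4.1 builds a cheap flow together with a dual potential of large value. Section 4.2 shows that this potential gives a lower bound for every flow supported on a forest. Section 4.3 uses a unique game to decide whether a join can make use of cycles. Proofs not given here are in Appendix C.

### 4.1 Flows and a Dual Potential

A *flow* on a graph assigns a vector $f(z,z')=-f(z',z)\in\mathbb Z^m$ to each oriented edge. Its *boundary* is $\partial f(z)=\sum_{z'}f(z',z)$. For a flow $f$ and functions $b,\psi$ from the vertices to $\mathbb R^m$, write

$$|f|=\sum_e\|f(e)\|_\infty,\qquad |b|=\sum_z\|b(z)\|_\infty,\qquad\langle b,\psi\rangle=\sum_z\langle b(z),\psi(z)\rangle.$$

The first sum counts each edge once.

**Lemma 4.1.** *There are integers $M=O(k^2)$ and $H=O(k^4)$, a finite bipartite graph $B$, a flow $f_0$ on $B$ with $W=|f_0|>0$, and a map $\psi:V(B)\to\mathbb R^m$ such that:*

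*(a) $\|\psi(p)-\psi(p')\|_1\le\mathrm{dist}_B(p,p')+2M$ and $\|\psi(p)\|_1\le H$ for all $p,p'$;*

*(b) $|\partial f_0|\le W/(50M)$;*

*(c) $\langle\partial f_0,\psi\rangle=\sqrt{m/3}\;W$.*

So $\psi$ has slope at most about 1 over long distances, while $f_0$ gains $\sqrt{m/3}$ from it per unit of size.

### 4.2 Replacing Points by Anchors

If a graph has a homomorphism to $B$, we pull $\psi$ back to it, and (a) continues to hold. On a forest, evaluating $\psi$ at sparse anchors removes its steep local slope at an additive cost.

**Lemma 4.2.** *Let $f$ be a flow on a forest that has a homomorphism to $B$. Then*
$$\langle\partial f,\psi\rangle\le3|f|+3M|\partial f|.$$

*Proof.* Root each tree and draw $s$ uniformly from $\{0,\dots,M-1\}$. The anchors are the roots and the vertices whose depth is $s$ modulo $M$. Let $\hat\psi(z)$ be the value of $\psi$ at the first anchor on the path from $z$ to its root. By (a), $\|\hat\psi(z)-\psi(z)\|_1\le3M$. Hence
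$$\langle\partial f,\psi\rangle\le\langle\partial f,\hat\psi\rangle+3M|\partial f|.$$

Across an edge, $\hat\psi$ changes only if the lower endpoint is an anchor. This has probability $1/M$, and by (a) the change then has $\ell_1$ norm at most $3M$. Since $\langle\partial f,\hat\psi\rangle=\sum_{zz'}\langle f(z,z'),\hat\psi(z')-\hat\psi(z)\rangle$, its expectation is at most $3|f|$. ∎

### 4.3 The Reduction

Set $R=2M+2H$ and $\xi=1/(100R)$. The construction has two integer parameters $g$ and $h$. Given a unique game, repeat each constraint $h$ times, and let $N$ be the resulting number of constraints.

**The graph $G$.** Above each left vertex of $B$, place $N$ vertices that carry the left variables of the $N$ constraints, with multiplicity. Do the same on the right. A *slot* is a pair consisting of an edge of $B$ and a constraint.

Take an edge of $B$, one of its ends, and a variable on that side. Match the slots of this edge that involve the variable to the vertices above this end that carry it. Use a uniformly random bijection, independently for each such triple.

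Each slot now has two endpoints, and the slots form the edges of an $N$-fold cover of $B$. Delete every edge that lies on a cycle of length at most $g$, and call the result $G$.

**The metric.** Let $Z=V(G)\times[q]$. For each edge of $G$ with left end $v$, right end $v'$ and permutation $\sigma$, join $(v,\alpha)$ to $(v',\sigma(\alpha))$ for all $\alpha\in[q]$. These edges have length 1 and form a cover $\Gamma$ of $G$.

Add *switch edges* of length $2M$ between any two points above the same vertex of $G$. Add *far edges* of length $R$ between all pairs of points. Let $d$ be the shortest-path metric. Then $\Delta\le R=O(k^4)$.

**The records.** For $v$ above $p\in V(B)$, put $b(v,1)=\partial f_0(p)$, and put $b(v,\alpha)=0$ for $\alpha\ne1$. Set
$$\mu_k(z)=2W,\qquad\mu_i(z)=2W+b_i(z)\quad(i\le m).$$
These numbers are nonnegative by (b). The datasets have equal sizes because a boundary sums to zero.

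A good labeling lets a join follow $f_0$.

**Lemma 4.3.** *For every $g$ and all large enough $h$, the following holds with probability at least $0.9$. We have $p^*\le2.12\,WN$. If the game has value at least $1-\xi$, we also have $\mathrm{OPT}\le2.12\,WN$.*

Without a good labeling, every thin subgraph of $\Gamma$ is nearly a forest. This brings Lemma 4.2 into play.

**Lemma 4.4.** *For all $t\ge1$ and $\eta,c\in(0,1]$ there are $g$ and $q_0$, independent of $h$, with the following property. Suppose $q\ge q_0$ and the game has value at most $q^{-c}$. Then with probability at least $0.9$, every subgraph of $\Gamma$ with at most $t$ edges above each edge of $G$ becomes a forest after deleting at most $\eta N$ edges.*

**Lemma 4.5.** *There are $t$ and $\eta$, depending only on $k$, for which the conclusion of Lemma 4.4 implies $\mathrm{OPT}\ge\sqrt m\,WN/6$.*

**Theorem 4.6.** *For every $k\ge3$, the following hold for instances with $\Delta=O(k^4)$.*

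1. *There are instances with $\mathrm{OPT}>(\sqrt k/16)\,p^*$.*
2. *Assume the Unique Games Conjecture. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has approximation ratio $\sqrt k/16$.*

*Proof.* Since $m\ge2k/3$, we have $\sqrt m/(6\cdot2.12)>\sqrt k/16$.

For part 2, take $c\le1$ from Theorem 2.3. Choose $t,\eta$ by Lemma 4.5, then $g$ and a large $q$ by Lemma 4.4, and then $h$ by Lemma 4.3. These numbers and the graph $B$ depend only on $k$, so the reduction takes polynomial time. By Lemmas 4.3 and 4.5, an algorithm with ratio $\sqrt k/16$ would distinguish the two cases of Theorem 2.3 with bounded error.

For part 1, use the game with one variable on each side whose constraints are the $q$ cyclic shifts. Its value is $1/q$, so we may take $c=1$. With probability at least $0.8$, both $p^*\le2.12\,WN$ and $\mathrm{OPT}\ge\sqrt m\,WN/6$ hold. ∎

## A Limitations

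Theorems 3.5 and 4.6 determine the best ratio as $k^{1/2+o(1)}$ for every bound on the spread between $O(k^4)$ and $2^{k^{o(1)}}$. The algorithm improves on $k/2$ asymptotically whenever $\log\Delta=o(\sqrt k)$. For unrestricted spread, the lower bound and the coupling of Theorem 3.2 still hold, but the best ratio for joins remains between $\Omega(\sqrt k)$ and about $k/2$. The constants are not optimized, so the bounds for joins are informative only for large $k$.

## B Missing Details from Section 3

### B.1 Proof of Lemma 3.1

For $|I|=s$, put $\theta_i=1/s$ for $i\in I$ and $\theta_i=-1/(k-s)$ otherwise. Let $\pi$ be an optimal coupling, and let $T_i$ be the location of the $i$-th record of $T$. Then
$$\nu_I=\sum_T\pi_T\sum_i\theta_i\delta_{T_i}.$$

Transport each inner sum along a minimum spanning tree of $T$. If a tree edge $e$ separates the indices in $A_e$ from the others, it carries mass $|\theta(A_e)|$, where $\theta(A)=\sum_{i\in A}\theta_i$. So
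$$\|\nu_I\|_d\le\sum_T\pi_T\sum_e d_e\,|\theta(A_e)|.$$

For a fixed set $A\subseteq[k]$,
$$\theta(A)=\frac k{s(k-s)}\Big(|A\cap I|-\frac{s|A|}k\Big).$$
The hypergeometric variable $|A\cap I|$ has mean $s|A|/k$ and variance at most $s(k-s)/(4(k-1))$. Therefore
$$\Phi\le\frac{k\,p^*}{2\sqrt{k-1}}\sum_{s=1}^{k-1}\frac1{\sqrt{s(k-s)}}.$$

By convexity, the sum is at most $\int_0^k(s(k-s))^{-1/2}\,ds<3.15$. For $k\ge3$ we have $3.15\,k/(2\sqrt{k-1})\le2\sqrt k$. ∎

### B.2 Proof of Lemma 3.3

Let $\chi(U)=1$ exactly when $U$ is unbalanced. This function satisfies the hypotheses of Theorem 2.1. Let $y$ be the sum of the minimum spanning trees of the tuples, weighted by an optimal coupling. If $U$ is unbalanced, then $|\mu_i(U)-\mu_j(U)|\ge1$ for some $i,j$, so tuples of total weight at least 1 cross the cut $U$. Theorem 2.1 therefore gives a forest of length at most $2p^*$ with balanced components. Call these components *pieces*.

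Apply Theorem 2.2 to the complete graph on the pieces. The length of an edge is the least distance between its two pieces, and the budget of a piece is the length of its tree. The clusters are the unions of pieces given by the components of the resulting forest. They are balanced, and $\sum_Q\mathrm{tree}(Q)\le2p^*+4p^*$.

It remains to show that $\sum_Q\|\nu|_Q\|_d\le3\|\nu\|_d$ whenever $\nu$ has mass zero on every piece. Each $\nu_I$ has this property.

Take an optimal transport plan for $\nu$, and keep the arcs that stay inside a piece. The other arcs form a circulation on the pieces, which we decompose into weighted simple cycles. Consider one cycle of unit weight whose arcs have total length $\ell$. It enters its $i$-th piece at some point $z_i$ and leaves it at some point $z_i'$. Its contribution to $\nu$ is $\sum_i(\delta_{z_i'}-\delta_{z_i})$, which has norm at most $\ell$.

Theorem 2.2 gives a set of exceptional pieces on the cycle, of total budget at most $\ell$. The term of each exceptional piece lies in one cluster and has norm at most the piece's budget. All remaining terms lie in a single cluster, and by the triangle inequality their sum has norm at most $2\ell$. So the cycle contributes at most $3\ell$ to $\sum_Q\|\nu|_Q\|_d$. Summing over the cycles proves the claim. ∎

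### B.3 Proof of Lemma 3.4

Write $n=n_Q$. The route $P_t$ is spanned by the edge $a_ta_{t+1}$ and the trees of its samples. Each sample lies in at most two routes. Theorem 3.2 thus gives
$$\mathbb E\sum_t\mathrm{tree}(P_t)\le2\,\mathrm{tree}(Q)+2K\Phi(Q).$$
The $t$-th output tuple costs at most $2\,\mathrm{tree}(P_t)$, plus $d_{\max}$ for each record assigned to it arbitrarily. It therefore suffices to show, for a fixed $j$, that the number $U$ of unmatched records of $S_j$ satisfies $\mathbb E\,U\le3n\beta$, where $\beta=e^{-K/4}$.

For $x\in S_j$, let $\rho_{tx}$ be $n$ times the probability that the walk contains both $a_t$ and $x$. The matrix $\rho$ is doubly stochastic. The numbers of samples containing both $a_t$ and $x$ are independent Poisson variables with means $K\rho_{tx}$.

For $J\subseteq\mathbb Z_n$, let $r(J)$ be the number of $t\notin J$ with $t+1\in J$. Let $Y_x(J)$ be the indicator that no sample contains $x$ together with some $a_t$, $t\notin J$. Put
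$$\mathrm{ex}(J)=\sum_xY_x(J)-|J|.$$

Take $X\subseteq S_j$, and let $J$ be the set of indices $t$ such that $a_t$ shares a sample with a member of $X$. The records of $X$ lie in $|J|+r(J)$ routes in total, and $|X|\le\sum_xY_x(J)$. The deficiency form of Hall's theorem gives
$$U\le\max_{J\ne\mathbb Z_n}\big(\mathrm{ex}(J)-r(J)\big).$$
We may omit $J=\mathbb Z_n$ because its term is zero, while the term of $J=\emptyset$ is nonnegative.

Fix $J$, and put $y_x=\sum_{t\notin J}\rho_{tx}\in[0,1]$. Then $\mathrm{ex}(J)=\sum_x(Y_x-1+y_x)$, and the $Y_x$ are independent with $\Pr[Y_x=1]=e^{-Ky_x}$. We have
$$\mathbb E\,e^{\frac K2(Y_x-1+y_x)}\le e^{-Ky_x/2}+e^{-K(1-y_x)/2}\le1+\beta^2.$$
The last step holds because the middle expression is convex in $y_x$.

Exactly $2\binom n{2r}$ sets have $r(J)=r\ge1$. Therefore
$$\mathbb E\,e^{KU/2}\le(1+\beta^2)^n\Big(1+2\sum_{r\ge1}\binom n{2r}\beta^{2r}\Big)\le(1+\beta^2)^n(1+\beta)^{2n}\le e^{3n\beta}.$$
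Jensen's inequality and $K\ge2$ give $\mathbb E\,U\le3n\beta$. ∎

## C Missing Details from Section 4

Throughout this appendix, $D$ is the maximum degree of $B$.

### C.1 Proof of Lemma 4.1

Choose an $M\times m$ sign matrix $A$, with $M=O(m^2)$, such that a uniformly random row has four-wise independent uniform entries (Alon, Babai and Itai, 1986). Call its rows $\tau^1,\dots,\tau^M$. Then $A^\top A=M\cdot\mathrm{Id}$.

For $x\in\mathbb R^m$, a random coordinate of $Ax$ has second moment $\|x\|_2^2$ and fourth moment at most $3\|x\|_2^4$. Hölder's inequality gives
$$M\|x\|_2\le\sqrt3\,\|Ax\|_1.\tag{1}$$

Put $L=100m$ and $\omega_t=t/(4M)$. For $a\in[0,L]^m$, let $p(a)=\lfloor Aa+\omega\rfloor\in\mathbb Z^M$. The graph $B$ is the subgraph of the grid $\mathbb Z^M$ induced by these points, so it is bipartite. Define
$$\psi(p)=A^\top p/\sqrt{3m}.$$

**Property (a).** Let $p=p(a)$ and $p'=p(a')$. Write $p-p'=Ax+\zeta$, where $x=a-a'$ and $\|\zeta\|_\infty<1$. By (1),
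$$\|A^\top(p-p')\|_2\le M\|x\|_2+M\le\sqrt3\,\big(\|p-p'\|_1+M\big)+M.$$
Cauchy–Schwarz now gives $\|\psi(p)-\psi(p')\|_1\le\|p-p'\|_1+2M\le\mathrm{dist}_B(p,p')+2M$. Since $p(0)=0$ and $\|p\|_1\le MmL$, we can take $H=M(mL+2)$.

**The flow.** For $i\in[m]$, choose $a$ uniformly on the face $a_i=0$ of the cube, and increase $a_i$ to $L$. The shifts $\omega_t$ ensure that the hyperplanes $\langle\tau^t,a\rangle+\omega_t\in\mathbb Z$ are distinct for distinct $t$. So, almost surely, $p(a)$ traces a walk in $B$. This walk takes exactly $L$ steps in each coordinate $t$, all in direction $\tau^t_i$.

An edge $e$ of $B$ in coordinate $t$ corresponds to a polytope $\Sigma_e$, possibly empty, that separates two cells of the hyperplane arrangement inside the cube. The walk uses $e$ when the moving point crosses $\Sigma_e$. The probability of this is the volume of the projection of $\Sigma_e$ along coordinate $i$, divided by $L^{m-1}$. It is rational. Since $\Sigma_e$ is orthogonal to a sign vector, it equals
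$$\frac{\mathrm{vol}_{m-1}(\Sigma_e)}{\sqrt m\,L^{m-1}},$$
which does not depend on $i$.

Multiply these probabilities by a common denominator $\kappa$ to obtain integers $w_e$. Orient $e$ so that coordinate $t$ increases, and set $f_0(e)=w_e\tau^t$. The $i$-th coordinate of $f_0$ is then $\kappa$ times the expected unit flow along the $i$-th walk.

**Properties (b) and (c).** Each walk has $ML$ steps, so $W=\sum_ew_e=\kappa ML$. Each walk has two ends, so $|\partial f_0|\le2m\kappa=W/(50M)$. Along an edge in coordinate $t$, the map $\psi$ increases by $\tau^t/\sqrt{3m}$. Hence
$$\langle\partial f_0,\psi\rangle=\sum_ew_e\frac m{\sqrt{3m}}=\sqrt{m/3}\;W.\qquad∎$$

### C.2 Proof of Lemma 4.3

**Few slots are deleted.** Starting from a fixed slot, reveal its neighborhood to distance $g$, one slot at a time. At most $D'$ slots are revealed, where $D'$ depends only on $D$ and $g$. Each new endpoint is uniform over at least $h-D'$ vertices. So the probability that the slot lies on a cycle of length at most $g$ is $O(D'^2/h)$.

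Give a slot over $e$ the weight $\|f_0(e)\|_\infty$, so that the total weight is $WN$. For large $h$, Markov's inequality shows that with probability at least $0.9$ the deleted slots weigh at most $\xi WN$. Assume that they do.

**From flows to tuples.** Suppose a vector $\tau\in\{0,\pm1\}^m$ is sent from $z$ to $z'$, and put $\tau_k=0$. We form two tuples.

- The first takes its $i$-th record at $z'$ if $\tau_i=1$, and at $z$ otherwise.
- The second takes its $i$-th record at $z$ if $\tau_i=-1$, and at $z'$ otherwise.

Together they cost at most $2d(z,z')$. They use $1+\tau_i$ records of $S_i$ at $z'$ and $1-\tau_i$ at $z$. Any integer vector $u$ is a sum of $\|u\|_\infty$ such vectors $\tau$.

Now let $f$ be a flow on the complete graph on $Z$ with $\partial f=b$. Suppose that $\deg(z):=\sum_{z'}\|f(z,z')\|_\infty\le2W$ for all $z$. The resulting tuples use $\deg(z)+b_i(z)$ records of $S_i$ at $z$, where $b_k=0$. The remaining records form tuples of cost zero. We obtain a join of cost at most $2\sum_ed_e\|f(e)\|_\infty$.

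**The join.** Let $\lambda$ be a labeling of value at least $1-\xi$, and give each vertex of $G$ the label of its variable.

- For each slot over $e$ with endpoints $v,v'$, send $f_0(e)$ between $(v,\lambda(v))$ and $(v',\lambda(v'))$.
- For each $v$ above $p$, send $\partial f_0(p)$ from $(v,\lambda(v))$ to $(v,1)$.

This flow has boundary $b$, and its degrees are at most $W+|\partial f_0|\le2W$. The violated slots weigh at most $\xi WN$. A slot that is neither violated nor deleted is routed at distance 1, and any other slot at distance at most $R$. The join costs at most
$$2\big(WN+2M|\partial f_0|N+2\xi RWN\big)\le2.12\,WN.$$

**The coupling.** For an arbitrary game, route each slot through all $q$ of its satisfying label pairs. Likewise, send $\partial f_0(p)$ from each of the $q$ points above $v$ to $(v,1)$. Give all the resulting tuples weight $1/q$, and spread the weights evenly over records that share a location. The same count yields a coupling of cost at most $2.12\,WN$. ∎

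### C.3 Proof of Lemma 4.4

Write $E=|E(B)|$ and $V=|V(B)|$, and set
$$r=Dt,\qquad\gamma=\frac\eta{2tE},\qquad\varepsilon=\frac{\gamma\eta}{2t},\qquad s=\lceil\varepsilon N\rceil,\qquad g=\Big\lceil\frac{2rV}{c\varepsilon}\Big\rceil.$$

Suppose a subgraph $\Lambda$ violates the conclusion. We may assume it has no isolated vertices. Then it has at most $r$ vertices above each vertex of $G$, at most $tEN$ edges, and cycle rank greater than $\eta N$. We extract a certificate from $\Lambda$, and then show that certificates are unlikely to succeed.

**Step 1: edges between large components.** Mark each edge of $G$ independently with probability $\gamma$. Call an edge of $\Lambda$ *good* if it lies on a cycle of $\Lambda$ in which every edge is above either an unmarked edge or the image of the given edge. Whether an edge is good is independent of whether its own image is marked.

Deleting the edges above marked edges lowers the cycle rank by at most $\gamma tEN=\eta N/2$ in expectation. The edges that remain on cycles are good, and their number is at least the remaining cycle rank. So the expected number of good edges with a marked image is at least $\gamma\eta N/2$. Fix a marking that achieves this. Then there is a set $F$ of $s$ marked edges of $G$, each lying below a good edge.

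Follow the cycle of such a good edge for $g$ steps in either direction, starting with the edge itself. Since $\Gamma$ covers $G$ and $G$ has girth greater than $g$, this walk projects to a path in $G$. Its later edges therefore have other images, which are unmarked. So after we delete all edges above $F$ from $\Lambda$, both endpoints of the good edge lie in components with at least $g$ vertices.

**Step 2: certificates.** A *certificate* consists of

- a set $F$ of $s$ slots,
- a subset of $[r]\times[r]$ for each slot, and
- a sequence of $\lfloor rVN/g\rfloor$ labels.

The subsets of the slots outside $F$, together with the endpoints of those slots, define a graph on $V(G)\times[r]$. This graph has at most $rVN/g$ components with at least $g$ vertices. Take these components in a fixed order. Give the first vertex of each one the next label in the sequence, and propagate that label along a canonical spanning tree using the constraints.

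Every vertex of $G$ now has a list of at most $r$ labels. The certificate *succeeds* if the constraint of each slot in $F$ is satisfied by some pair of labels from the lists at its endpoints.

By Step 1, $\Lambda$ yields a successful certificate. Indeed, number its vertices above each vertex of $G$, record its edges, and use its own labels.

**Step 3: a fixed certificate rarely succeeds.** Condition on the endpoints of all slots outside $F$. This fixes the lists. The $2s$ endpoints of the slots in $F$ are given by independent uniform bijections onto the vertices that are still unmatched.

Since $1/x!\le(e/x)^x$, the law of these endpoints is at most $e^{2s}$ times the law in which each endpoint is drawn independently and uniformly from its eligible unmatched vertices. Under the latter law, let $p_\ell$ be the probability that the slot $\ell\in F$ is satisfied by the lists.

Fix an edge of $B$. For each variable, choose a uniform eligible vertex and a uniform label from its list, using any label if there is none. This random labeling satisfies the constraint of a slot $\ell\in F$ over this edge with probability at least $p_\ell/r^2$. So the $p_\ell$ over one edge of $B$ sum to at most $r^2q^{-c}N$. By the AM–GM inequality, the certificate succeeds with probability at most
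$$e^{2s}\prod_{\ell\in F}p_\ell\le\big(e^2r^2Eq^{-c}/\varepsilon\big)^s.$$

**Step 4: union bound.** There are at most $2^{(1+r^2)EN}q^{rVN/g}$ certificates, and $rV/g\le c\varepsilon/2$. For large $q$, some certificate succeeds with probability at most $(C_0\,q^{-c\varepsilon/2})^N$, where $C_0$ depends only on $B$, $t$ and $\eta$. This is below $0.1$ once $q$ is large enough. ∎

### C.4 Proof of Lemma 4.5

Let $w\ge2$ be an integer to be chosen, and set $t=w^w$ and $\eta=1/(wt)$. The constants in $O(\cdot)$ below depend only on $k$. Consider a join of cost $C$. We may assume $C\le mWN$, since otherwise there is nothing to prove.

**From tuples to a flow.** In each tuple and for each $i\le m$, send one unit of commodity $i$ from the $k$-th record to the $i$-th record along a minimum spanning tree. Each tree edge carries a vector of $\ell_\infty$ norm at most 1, and the total boundary is $b$. Expand every tree edge into a shortest path.

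Let $f$ be the resulting flow on $\Gamma$. Let $n_{\rm sw}$ and $n_{\rm far}$ be the numbers of times that switch edges and far edges are used. Then
$$|f|+2M\,n_{\rm sw}+R\,n_{\rm far}\le C,\qquad\partial f=b-b_{\rm sw}-b_{\rm far},\tag{2}$$
where $|b_{\rm sw}|\le2n_{\rm sw}$ and $|b_{\rm far}|\le2n_{\rm far}$. Above each vertex of $G$, the function $b_{\rm sw}$ sums to zero and $\psi$ is constant. By (a) and (c),
$$\sqrt{m/3}\;WN=\langle b,\psi\rangle\le\langle\partial f,\psi\rangle+2H\,n_{\rm far}.\tag{3}$$

**Splitting the flow by load.** The *load* of an edge of $G$ is the sum of $\|f(e)\|_\infty$ over the edges $e$ above it. The total load is at most $C$. So for some $u\in\{w,w^2,\dots,w^w\}$, the edges with load in $(u,wu]$ have total load at most $C/w$.

Call a vertex of $G$ *heavy* if it touches an edge of load greater than $wu$, and *light* otherwise. There are at most $2C/(wu)$ heavy vertices. Write $f=f_1+f_2+f_3$, where

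- $f_1$ is the part above edges with two heavy ends,
- $f_2$ is the part above edges of load at most $u$ with two light ends, and
- $f_3$ is the rest.

An edge below $f_3$ either has load in $(u,wu]$, or has load at most $u$ and a heavy end. Hence $|f_3|\le C/w+2DC/w=O(N/w)$.

Since $f$ is integral, the support of $f_2$ has at most $u\le t$ edges above each edge of $G$. By assumption, deleting at most $\eta N$ of them leaves a forest. Move the flow on the deleted edges from $f_2$ to $f_3$. This adds at most $t\eta N=N/w$ to $|f_3|$.

**The three contributions.** First,
$$\langle\partial f_3,\psi\rangle\le2H|f_3|=O(N/w).$$

Second, $\partial f_1$ equals $\partial f-\partial f_3$ above heavy vertices and vanishes elsewhere. The switch terms cancel above each vertex, so
$$\langle\partial f_1,\psi\rangle\le H\Big(\frac{2C}{wu}\,|\partial f_0|+2n_{\rm far}+2|f_3|\Big)=2H\,n_{\rm far}+O(N/w).$$

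Third, $\partial f_2$ equals $\partial f-\partial f_3$ above light vertices and vanishes elsewhere. Since $f_2$ is supported on a forest, Lemma 4.2 gives
$$\langle\partial f_2,\psi\rangle\le3|f|+3M\big(|b|+2n_{\rm sw}+2n_{\rm far}\big)+O(N/w).$$

Substitute these three bounds into (3). By (b), $3M|b|\le0.06\,WN$. Also $6M+4H\le3R$. Using (2), we obtain
$$\sqrt{m/3}\;WN\le3C+0.06\,WN+O(N/w).$$
Choose $w$ so that the last term is at most $0.04\,WN$. Since $m\ge2$,
$$C\ge\tfrac13\big(\sqrt{m/3}-0.1\big)WN\ge\sqrt m\,WN/6.\qquad∎$$
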